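\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\h}{\mathrm{h}}
\newcommand{\aw}{\mathrm{a}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde O}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Ac}{\bar A}
\newcommand{\T}{\mathsf{T}}

\title{Ranking by points without a round-robin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a venue-balanced round-robin, counting points under a constant-sum rule gives the same order as fitting an adjacent categories model. We show that this agreement can be obtained with a polylogarithmic number of matches per player. Each of $M$ players hosts $k$ matches and visits $k$ times, with $k$ between a power of $\log M$ and $M^{1/6}$. Most fixtures are drawn at random. The last $\lceil\sqrt k\log^{10}M\rceil$ per player and venue are drawn once, from the earlier results, without using any model. We assume that the matches are independent, that the expected round-robin averages fill an interval, and that every group of players expects at least a fixed share of the points against the rest. The outcome probabilities are otherwise arbitrary. Then, with probability tending to one and for all pairs at once, the player with more points has the larger estimated skill and, under a Gaussian prior, is a posteriori more likely to be the stronger. The same schedule serves all intercepts, home advantages and prior precisions. The length of the second stage is optimal up to logarithms: with random skills and a correctly specified model, a well-connected first stage with boundedly many meetings per pair, followed by only $o(\sqrt k)$ adaptive matches, leaves a fraction at least of order $k^{-1/2}$ of the pairs reordered.
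\end{abstract}

\section{Introduction}

A league table ignores who the opponents were, and a fitted model does not. \citet{Zermelo29} and \citet{Ford57} proved that in a round-robin with binary outcomes this makes no difference: the number of wins and the maximum likelihood (ML) skills order the players identically. \citet{Buhlmann63} and \citet{Huber63} proved that this order is also optimal in the sense of decision theory. \citet{Szczecinski26} showed that, for ordinal outcomes, the score is sufficient exactly when the points rule is constant-sum and the model is of the adjacent categories (AC) type. He also extended the agreement of the two orders to venue-balanced pairs that meet all other opponents equally often.

That condition holds for all pairs only in a round-robin, where each of the $M$ players needs at least $M-1$ matches. Large competitions cannot afford this, and unequal schedules do separate the orders: \citet{Szczecinski26} finds up to $3.2\%$ of the pairs reordered in the National Hockey League. An organizer thus appears to face a choice between a complete schedule, a ranking computed from a model, and a table that the model contradicts. We ask whether the choice is real, that is, whether a short schedule can make the plain table exact.

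We find that it can, in a large league. The players need not meet the same opponents. It is enough that their opponents have the same distribution of \emph{final} scores, as measured by polynomials, to within a vanishing fraction of one match. The difficulty is that the final scores are unknown when the fixtures are drawn, and depend on the draw. We resolve it with a random first stage and a short second stage, drawn once, which offsets the luck of the first.

Theorem~\ref{Th:main} shows that, with probability tending to one, this schedule leaves no pair reordered when each player has $k$ home and $k$ away matches and $(\log M)^{C_0}\le k\le M^{1/6}$. It also shows that the table, with its ties suitably broken, is the exact Bayes ranking for the number of misordered pairs under the AC model with a Gaussian prior. The model that is fitted need not be true. The results may follow any independent distributions, even intransitive or deterministic ones, provided that the field has no gaps and that no group of players is shut out by the others.

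The second stage has about $\sqrt k$ matches per player, up to logarithms. Theorem~\ref{Th:lower} shows that $o(\sqrt k)$ are not enough, even under the AC model with random skills, after any well-connected first stage with boundedly many meetings per pair. In particular, schedules of this kind that are fixed in advance fail throughout the range $(\log M)^{C_0}\le k=o(M)$.

Section~\ref{Sec:model} defines the setting and states the theorems. Section~\ref{Sec:order} gives a condition under which a sparse table recovers the skill order, Sec.~\ref{Sec:draw} constructs a draw that satisfies it, Sec.~\ref{Sec:lower} proves the lower bound, and Sec.~\ref{Sec:concl} concludes. The two longer proofs are in the Appendices.

\section{Models and schedules}\label{Sec:model}

\subsection{Outcomes and point counting}

A match has $L$ possible outcomes, worth rational score-points $0=\xi_0\le\dots\le\xi_{L-1}=1$. The rule is constant-sum, $\xi_y+\xi_{L-1-y}=1$, so the two participants share one point. Distinct scores differ by at least some $\delta>0$ that depends only on the rule.

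Whenever $i$ hosts $j$, the outcome is drawn from a distribution that depends only on the ordered pair $(i,j)$, independently of everything else. Let $p^\h_{ij}$ be the expected score-point of the host, let $p^\aw_{ij}=1-p^\h_{ji}$, and put $p^\h_{ii}=\frac12$. We write $v\in\{\h,\aw\}$ for the venue and $\av F=M^{-1}\sum_jF_j$ for an average over the players. Up to $O(1/M)$, the expected points per match of $i$ in a double round-robin are
\begin{equation}
x^*_i=\frac1{2M}\sum_v\sum_jp^v_{ij}.
\end{equation}
For a fixed $\kappa>0$ we assume the following.
\begin{itemize}
\item[(C1)] \emph{The field has no gaps.} All $x_i^*$ lie in an interval $\mathcal I\subset[0,1]$ of length at least $\kappa$, and every subinterval of length $\ell\ge k^{-1/2}$ contains at least $\kappa\ell M$ of them.
\item[(C2)] \emph{No group is shut out.} In a double round-robin, every set of players expects at least a fraction $\kappa$ of the points from its matches against the other players.
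\end{itemize}
Condition (C2) is a quantitative form of the connectivity condition of \citet{Zermelo29} and \citet{Ford57}.

A schedule is a matrix $K^\h$ with zero diagonal, where $K^\h_{ij}$ counts the matches in which $i$ hosts $j$, and $K^\aw=(K^\h)^\T$. Every player hosts $k$ matches and visits $k$ times. The score $s_i$ is the sum of the score-points of $i$, and $x_i=s_i/(2k)$. Given positive weights $w$ on the matches, the Laplacian $\Lambda_w$ is defined by $u^\T\Lambda_wu=\sum w\,(u_i-u_j)^2$, with one term per match. The \emph{spectral gap} of a schedule is the smallest eigenvalue of $\Lambda_1$ on the vectors with zero sum.

\subsection{The fitted model}

In the AC model, a host whose skill exceeds the visitor's by $z$ obtains the outcome $y$ with probability proportional to $\exp(\alpha_y+\xi_yz)$. The intercepts $\alpha_y$ are arbitrary and include the home advantage. Let $G^\h(z)$ be the host's expected score-point, $G^\aw(z)=1-G^\h(-z)$, and $G=\frac12(G^\h+G^\aw)$. These functions are real-analytic, have positive derivatives, and increase from $0$ to $1$. Moreover, $G(z)+G(-z)=1$.

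Let $H(\theta)$ be the negative log-likelihood of the skills plus $\gamma\|\theta\|_2^2/2$, where $\gamma\ge0$ is the precision of a Gaussian prior. It is convex, with gradient
\begin{equation}\label{grad}
\partial_iH(\theta)=\sum_v\sum_jK^v_{ij}\,G^v(\theta_i-\theta_j)+\gamma\theta_i-s_i .
\end{equation}
Its minimizer $\hat\theta$, normalized to have zero sum, is the maximum a posteriori (MAP) estimate, or the ML estimate if $\gamma=0$. For $\gamma>0$ the posterior density is proportional to $e^{-H}$.\footnote{A draw that depends only on past results and on independent lots does not change the likelihood.} A pair is \emph{reordered} if $s_i>s_j$ and $\hat\theta_i<\hat\theta_j$.

\subsection{Main results}

Throughout, $\lambda=\log M$, and $C_0$ is a sufficiently large absolute constant.

\begin{theorem}[An exact table on a sparse schedule]\label{Th:main}
Let $M\to\infty$ with $\lambda^{C_0}\le k\le M^{1/6}$, and assume (C1) and (C2). Use the draw of Sec.~\ref{Sec:draw}, whose second stage has $m=\lceil\lambda^{10}\sqrt k\,\rceil$ home and $m$ away matches per player. There is an event, defined without reference to a fitted model, whose probability tends to one uniformly over the outcome distributions, and on which the following holds. For all intercepts $\alpha$ and every $\gamma\ge0$, once $M$ exceeds a threshold depending on $\alpha$, $\gamma$, $\kappa$ and the rule,
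\begin{itemize}
\item[(i)] $\hat\theta$ exists and, for all $i,j$, $s_i>s_j$ implies $\hat\theta_i>\hat\theta_j$;
\item[(ii)] if $\gamma>0$ then, for all $i,j$, $s_i>s_j$ implies that the posterior probability of $\theta_i>\theta_j$ exceeds $\frac12$.
\end{itemize}
\end{theorem}

By (ii), every ranking that minimizes the posterior expected number of misordered pairs is the table with its ties broken in some way. Indeed, sorting any other ranking by the score, while keeping its order within the ties, improves every pair that it changes.

\begin{theorem}[The second stage cannot be much shorter]\label{Th:lower}
Let $M\to\infty$ with $\lambda^{C_0}\le k=o(M)$. Let the outcomes follow the fitted AC model, with independent skills drawn from a fixed density that is supported on a compact interval and is bounded above and away from zero there. Suppose that $k-m$ home and $k-m$ away matches of every player are fixed independently of the skills, and form a schedule with spectral gap at least $\kappa k$ in which no pair meets more than $1/\kappa$ times. Let the remaining matches be chosen in any way. If $m=o(\sqrt k)$, then for every fixed $\gamma\ge0$ there is $c>0$ such that, with probability tending to one, at least $cM^2/\sqrt k$ pairs are reordered.
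\end{theorem}

The two theorems apply to a common setting. With probability tending to one, the outcome distributions of Theorem~\ref{Th:lower} satisfy (C1) and (C2) for some $\kappa$, and the first stage of our draw has a spectral gap of at least $k/2$ and no pair meeting three times.\footnote{The expected number of such pairs is $O(k^3/M)$. The gap is established in Appendix~\ref{App:draw}.} In this setting the critical length of the second stage is therefore $\sqrt k$, up to logarithmic factors.

\subsection{Relation to other work}

On random schedules, counting wins is optimal up to constant factors \citep{Shah18}, and the ML estimate is understood at the scale $k^{-1/2}$ of its standard error \citep{Chen19,Gao23}. Its consistency on general graphs is studied by \citet{Han26}. An exact table requires a finer scale, because one point moves an estimated skill by an amount of order $1/k$.

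Fixtures can be balanced when the strengths are given in advance, and \citet{Wessel26} study the complexity of doing so exactly. Here no strengths are given. The Swiss system, evaluated by \citet{Sziklai22}, also adapts to the results, but it makes the opposition depend on the standing, whereas our draw equalizes it.

Several of our tools are borrowed. The forecast in Sec.~\ref{Sec:draw} is a regression estimator \citep{Deville92}, and the goal of the draw is a form of balanced sampling \citep{Deville04}. In our problem each player is both a sampler and a sampled unit, and the variable to be balanced is produced by the sample. We also use the leave-one-out idea, as do \citet{Chen19}, and a boundedness argument in the manner of \citet{Chatterjee11}.

\paragraph{Notation.}
We write $\tO(t)$ for a quantity bounded in norm by $C\lambda^{C'}t$, uniformly over the players, with an absolute exponent $C'$. The constants $c,C$ may depend on $\kappa$, on the rule and, where they appear, on the fitted model and the skill density. We choose $C_0$ last, so that every term $\tO(k^{-1/4})$ tends to zero. A quantity is \emph{negligible} if it decays faster than every power of $M$, and an event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. By the inequality of \citet{Hoeffding63}, a sum of $n$ independent terms with ranges of length at most one is w.o.p.\ within $\lambda\sqrt n$ of its mean. The same is true for independent samples taken without replacement.

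\section{When a sparse table recovers the skill order}\label{Sec:order}

Let $d=\lceil\lambda^2\rceil$. We call a completed season \emph{$\varepsilon$-balanced} if
\begin{equation}\label{balance}
\Bigl|\sum_jK^v_{ij}f(x_j)-k\av{f(x)}\Bigr|\le\varepsilon
\end{equation}
for every player $i$, both venues, and every polynomial $f$ of degree at most $d$ with $|f|\le1$ on $\mathcal I$. The sum has $k$ terms, so independent sampling of the opponents would give an error of order $\sqrt k$. We need an error that tends to zero.

\begin{proposition}[Balance replaces schedule equivalence]\label{Pr:order}
Assume (C1), (C2) and $\lambda^{C_0}\le k\le M^{1/6}$. Suppose that (a) $x_i-x_i^*=\tO(k^{-1/2})$; (b) every pair meets $\tO(1)$ times; (c) the spectral gap is at least $k/2$; and (d) the season is $\tO(k^{-1/4})$-balanced. Then conclusions (i) and (ii) of Theorem~\ref{Th:main} hold for large $M$.
\end{proposition}

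The proposition is deterministic. We prove it by showing that the skills calculated as if a round-robin had been played almost solve the actual estimating equations. The following lemma turns this into a bound on $\hat\theta$.

\begin{lemma}[Stability]\label{Le:stab}
Let the spectral gap be at least $ck$. If all the weights are at least $c$ and $r$ has zero sum, the zero-sum solution of $(\Lambda_w+\gamma)u=r$ satisfies
\begin{equation}\label{linear}
\|u\|_\infty\le C\lambda\|r\|_\infty/k,\qquad \|u\|_2\le C\|r\|_2/k .
\end{equation}
If $\theta^\circ$ is bounded and has zero sum, and $r=\nabla H(\theta^\circ)$ satisfies $\|r\|_\infty=o(k/\lambda)$, then for large $M$ the estimate $\hat\theta$ exists, is unique, and $u=\hat\theta-\theta^\circ$ satisfies \eqref{linear}.
\end{lemma}

\begin{proof}
We have $u=\int_0^\infty e^{-t(\Lambda_w+\gamma)}r\,dt$. The gap gives $\|e^{-t\Lambda_w}r\|_2\le e^{-c^2kt}\|r\|_2$. Since $e^{-t\Lambda_w}$ is a stochastic matrix, $\|e^{-t\Lambda_w}r\|_\infty\le\min(1,\sqrt Me^{-c^2kt})\|r\|_\infty$. Integration gives \eqref{linear}.

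For the second claim, $r$ has zero sum because each match distributes one point. By \eqref{grad}, $\nabla H(\theta^\circ+u)=r+(\Lambda_{w(u)}+\gamma)u$, where the weights are averages of $(G^\h)'$ and are bounded below when $\|u\|_\infty\le1$. By \eqref{linear}, the continuous map $u\mapsto-(\Lambda_{w(u)}+\gamma)^{-1}r$ sends the set of zero-sum vectors with $\|u\|_\infty\le1$ into itself. Brouwer's theorem gives a fixed point, at which $\nabla H$ vanishes. It is unique because $H$ is strictly convex on the zero-sum vectors.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Pr:order}]
Define the zero-sum vector $\theta^\circ$ by
\begin{equation}\label{meanfield}
\Psi(\theta_i^\circ)=x_i,\qquad\text{where}\quad \Psi(t)=\av{G(t-\theta^\circ)}+\frac{\gamma t}{2k}.
\end{equation}
For $\gamma>0$ these are the stationarity equations of a strongly convex function, and their solution has zero sum because $\av x=\frac12$. We bound it independently of $\gamma$, which also gives a solution for $\gamma=0$ as a limit.

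Let $S=\{i:\theta^\circ_i\le t\}$ with $0<|S|\le M/2$, and sum \eqref{meanfield} over $S$. The pairs inside $S$ contribute $|S|^2/(2M)$, as they do to $\sum_Sx_i^*$, and $\sum_S\theta_i^\circ\le0$. By (C2) and (a), the average of $G(\theta_i^\circ-\theta_j^\circ)$ over $i\in S$, $j\notin S$ is thus at least $\kappa/2$. Choose $T_0$ with $G(-T_0)\le\kappa/4$. Then at least $\kappa M/8$ of the skills lie in $(t,t+T_0]$. Iterating, more than half of them lie within $(4/\kappa+1)T_0$ of the smallest. By symmetry the same is true of the largest, so $\|\theta^\circ\|_\infty\le T$ for a constant $T$.

Call a function \emph{regular} if it is holomorphic and bounded on a complex neighborhood of $[-T,T]$, with the neighborhood and the bound independent of $M$. The function $\Psi$ is regular, and $\operatorname{Re}\Psi'\ge c$ on a fixed rectangle around $[-T,T]$. It therefore has a holomorphic inverse on a neighborhood of $\Psi([-T,T])$ of fixed width. By (C1) and (a), this includes a fixed neighborhood of $\mathcal I$. A function that is holomorphic and bounded on a fixed neighborhood of an interval is, on that interval, within $Ce^{-cd}$ of a polynomial of degree $d$ \citep[Theorem 8.2]{Trefethen13}. Apply this to $f\circ\Psi^{-1}$ on a slight enlargement of $\mathcal I$. Then (d) gives, for every regular $f$,
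\begin{equation}\label{balance.theta}
\sum_jK^v_{ij}f(\theta_j^\circ)=k\av{f(\theta^\circ)}+\tO(k^{-1/4}).
\end{equation}

Taking $f=G^v(\theta_i^\circ-\cdot)$ in \eqref{grad}, we obtain
\begin{equation}\label{residual}
\partial_iH(\theta^\circ)=2k\Psi(\theta_i^\circ)-s_i+\tO(k^{-1/4})=\tO(k^{-1/4}).
\end{equation}
Lemma~\ref{Le:stab} yields $\|\hat\theta-\theta^\circ\|_\infty=\tO(k^{-5/4})=o(1/k)$. If $s_i>s_j$, then $x_i-x_j\ge\delta/(2k)$, so $\theta_i^\circ-\theta_j^\circ\ge c/k$. This proves (i). Part (ii) is proved in Appendix~\ref{App:bayes}.
\end{proof}

Part (i) uses only the properties of $G^\h$ listed in Sec.~\ref{Sec:model}. It therefore also covers the solution of $\nabla H=0$ with a logistic $G^\h$ in \eqref{grad}, which is the equation targeted by the Elo rating.

\section{Drawing the schedule}\label{Sec:draw}

The draw uses $M$, $k$, the results of the first stage and independent lots. Let $k_0=k-m$ and let $J$ be the matrix of ones. For $x\in\mathbb R^M$, let $\Pi(x)$ be the orthogonal projection onto the vectors $(f(x_j))_j$, where $f$ is a polynomial of degree at most $d$.

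\paragraph{The first stage.}
Seat the players around a circle uniformly at random, and let each host the next. Do this $k_0$ times independently. Let $A^v$ count these matches, let $\Ac^v=A^v-(k_0/M)J$, and let $Y^v_{ij}$ be the points that $i$ takes from $j$ at the venue $v$. The points per match are $\hat x_i=\sum_{v,j}Y^v_{ij}/(2k_0)$.

\paragraph{The forecast.}
A player who has had easy opponents will now receive hard ones, so $\hat x_i$ is not an adequate forecast of $x_i$. We estimate the effect of this compensation from the player's own results:
\begin{equation}\label{forecast}
\tilde x_i=\hat x_i-\frac{M}{2kk_0}\sum_v\sum_j\bigl[\Ac^v\Pi(\hat x)\bigr]_{ij}Y^v_{ij}.
\end{equation}

\paragraph{A fractional second stage.}
With $\Pi=\Pi(\tilde x)$, let
\begin{equation}\label{W}
W^v=\frac mMJ-\Ac^v\Pi-\Pi\Ac^v(I-\Pi).
\end{equation}
Then $W^\aw=(W^\h)^\T$, all the row and column sums equal $m$, and
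\begin{equation}\label{exact}
\bigl(A^v+W^v-(k/M)J\bigr)\Pi=0 .
\end{equation}
If fractions of matches could be played, $W=W^\h$ would balance the forecasts exactly.

To round $W$, we first write it as a sum of positive matrices of rank one. Let $\psi_0,\dots,\psi_d$ be an orthogonal basis of the range of $\Pi$ with $\av{\psi_r^2}=1$. Then
\[
mJ-MW=\sum_{r=0}^d\Bigl[(\Ac^\h\psi_r)\psi_r^\T+\psi_r\bigl((I-\Pi)\Ac^\aw\psi_r\bigr)^\T\Bigr]=\sum_{r=1}^Ra_rb_r^\T,
\]
where $R=2d+2$ and the factors are scaled so that $\|a_r\|_\infty=\|b_r\|_\infty$. With $\sigma=\sqrt{m/R}$,
\begin{equation}\label{colors}
W=\frac1{2M}\sum_{r=1}^R\sum_\pm(\sigma\mathbf 1\pm a_r)(\sigma\mathbf 1\mp b_r)^\T=\sum_{q=1}^{2R}W^{(q)} .
\end{equation}
We call $q$ a \emph{color}. We will show that w.o.p.\ $\|a_r\|_\infty\le\sigma/2$, so that all the entries of $W^{(q)}$ are of order $m/(RM)$.

\paragraph{The second stage.}
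Sort the players by $\tilde x$ and divide them into $k$ consecutive \emph{pots} whose sizes differ by at most one. A \emph{cell} consists of a host pot, a visitor pot and a color.
\begin{enumerate}
\item For each $i$, cover $[0,m]$ with consecutive segments of lengths $W_{ij}$, in the sorted order of $j$. Choose one uniform point in each of the $m$ unit intervals. A point in the segment of $j$ gives $i$ a \emph{home ticket} that \emph{names} $j$. The ticket receives the color $q$ with probability $W^{(q)}_{ij}/W_{ij}$ and goes to the cell (pot of $i$, pot of $j$, $q$). The columns of $W$ give each player $m$ \emph{away tickets} in the same way. All tickets are independent.
\item Order the cells so that, between consecutive cells, each of the two pots changes by at most one. List the home tickets cell by cell, in uniformly random order within each cell. Do the same, independently, with the away tickets. The owners of the two tickets in the same position play a match.
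\item If both tickets of a match belong to one player, exchange its away ticket with an away ticket of the same cell, taken from a match that does not involve this player. We call this a \emph{repair}.
\end{enumerate}
Let $B^v$ count the resulting matches, so that $K^v=A^v+B^v$. A fixture may occur more than once. If a step is undefined, or some $\|a_r\|_\infty$ exceeds $\sigma/2$, we use $m$ more random circles instead.

\begin{proposition}[The draw is balanced]\label{Pr:draw}
Under the assumptions of Theorem~\ref{Th:main}, conditions (a)--(d) of Proposition~\ref{Pr:order} hold with probability $1-O(1/\lambda)$.
\end{proposition}

\begin{proof}
See Appendix~\ref{App:draw}.
\end{proof}

Conditions (a)--(d) do not involve the fitted model, so Propositions~\ref{Pr:order} and \ref{Pr:draw} prove Theorem~\ref{Th:main}.

\section{Why the second stage is needed}\label{Sec:lower}

The luck of a blind draw is worth about $\sqrt k$ points. The estimate removes it, whereas the table cannot do so in $o(\sqrt k)$ matches.

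\begin{proof}[Proof of Theorem~\ref{Th:lower}]
Let $A^v$ count the matches fixed in advance, let $\theta$ be the true skills, and put $\Psi_0(t)=\E\,G(t-\theta_1)$ and $I_i=2k\Psi_0'(\theta_i)$, which is of order $k$. Write the score of $i$ in these matches as its mean given the skills plus a noise $\epsilon_i$, and write that mean as $2(k-m)\Psi_0(\theta_i)+D_i$. Then
\begin{equation}\label{score.split}
s_i=2k\Psi_0(\theta_i)+D_i+\epsilon_i+O(m).
\end{equation}

We first expand the estimate, in the spirit of \citet{Gao23}. Let $\theta^\circ$ be the vector $(\theta_i+\epsilon_i/I_i)_i$, shifted to have zero sum, and let $w_{ij}=\sum_vA^v_{ij}(G^v)'(\theta_i-\theta_j)$. W.o.p.\ $\epsilon_i=\tO(\sqrt k)$ and $\sum_jw_{ij}=I_i+\tO(\sqrt k)$. Taylor's formula gives
\[
\partial_iH(\theta^\circ)=\frac{\epsilon_i}{I_i}\sum_jw_{ij}-\epsilon_i-\sum_j\frac{w_{ij}\epsilon_j}{I_j}+\tO(1)+O(m).
\]
The first two terms add up to $\tO(1)$. Given the skills, the third combines the independent noises of at most $4k^2$ matches with coefficients $O(1/k)$, so it is w.o.p.\ $\tO(1)$ as well. Thus $\|\nabla H(\theta^\circ)\|_\infty=o(\sqrt k)$. By the second bound in \eqref{linear}, all but $o(M)$ players satisfy
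\begin{equation}\label{good.player}
|\hat\theta_i-\theta_i^\circ|\le k^{-1/2}.
\end{equation}

Divide the range of the skills into bins of width $k^{-1/2}$. For a constant $C_1$, call a player with $|\epsilon_i|\le2\sqrt k$ \emph{lucky} if $D_i\ge C_1\sqrt k$, and \emph{unlucky} if $D_i\le-C_1\sqrt k$. Given $\theta_i$, the variable $D_i$ is a sum of bounded independent centered terms, with total variance of order $k$. Given all the skills, $|\epsilon_i|\le\sqrt k$ has probability at least $\frac12$. By the central limit theorem, there is a bounded nonnegative Lipschitz function of $(D_i,\epsilon_i)/\sqrt k$ that vanishes unless $i$ is lucky and whose mean, given $\theta_i$, is bounded below.

Since $k=o(M)$, all but $o(M^2)$ pairs do not meet in $A$ and have $o(k)$ common opponents there. For such a pair, given its two skills, removing the common opponents changes the two vectors $(D,\epsilon)/\sqrt k$ by $o(1)$ in mean square and makes them independent. The sum of our Lipschitz function over the players of a bin therefore has mean at least $cM/\sqrt k$ and variance $o(M^2/k)$. The same argument applies to the unlucky players. Hence, with probability tending to one, all but $o(\sqrt k)$ bins contain at least $cM/\sqrt k$ lucky and as many unlucky players that satisfy \eqref{good.player}.

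Take such a lucky $i$, and such an unlucky $j$ lying $n$ bins higher. If the constant $n$ is large, which does not depend on $C_1$, then $\hat\theta_j>\hat\theta_i$. By \eqref{score.split}, $s_i-s_j\ge(2C_1-Cn)\sqrt k$, which is positive for large $C_1$. There are at least $c\sqrt k\,(M/\sqrt k)^2$ such pairs.
\end{proof}

\section{Conclusions}\label{Sec:concl}

We have kept the points rule and the table as they are used in practice, and changed only the schedule. The results are as follows.
\begin{itemize}
\item In a large, well-connected league satisfying (C1) and (C2), equality of the opponents can be replaced by balance of their final scores (Proposition~\ref{Pr:order}).
\item For independent matches, one redraw achieves this balance with probability tending to one, with polylogarithmically many matches per player and no knowledge of the outcome model. Up to ties, the table is then the ML ranking, the MAP ranking and the Gaussian-prior Bayes ranking of the fitted AC model (Theorem~\ref{Th:main}).
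\item Under the AC model with random skills, a well-connected blind stage with boundedly many meetings per pair cannot be corrected in $o(\sqrt k)$ matches (Theorem~\ref{Th:lower}).
\end{itemize}

The results are asymptotic. We have not optimized the logarithmic factors or the exponent $1/6$, and the theorems give no guarantee for a league of a few dozen teams. Unlike the round-robin theorem, ours holds with high probability and not for every sequence of results, and it does not say that equal scores give equal skills. We have also assumed that the players do not adapt their play to influence the second draw.

\appendix

\section{Proof of Proposition~\ref{Pr:draw}}\label{App:draw}

\subsection{Preliminaries}

Let $\phi(t)\in\mathbb R^{d+1}$ collect the Legendre polynomials, orthonormal in $L^2(\mathcal I)$. Within distance $d^{-2}$ of $\mathcal I$, each coordinate is at most $C\sqrt d$ in absolute value, and $\phi'$ and $\phi''$ are $\tO(1)$ by Markov's inequality for polynomials. It is enough to prove \eqref{balance} for the coordinates of $\phi$.

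For a vector $x$ with $x_j-x_j^*=\tO(k^{-1/2})$, let $\Gamma(x)=\av{\phi(x)\phi(x)^\T}$. Dividing $\mathcal I$ into intervals of length about $k^{-1/2}$ and using (C1), we see that the smallest eigenvalue of $\Gamma(x)$ is at least $\kappa-\tO(k^{-1/2})\ge\kappa/2$. Also,
\[
\Pi(x)_{ij}=M^{-1}\phi(x_i)^\T\Gamma(x)^{-1}\phi(x_j).
\]

The Laplacian of one circle has norm at most $4$, and on the zero-sum vectors its mean is $2M/(M-1)$ times the identity. By the matrix Chernoff bound \citep[Theorem 1.1]{Tropp12}, the sum of $k_0$ independent copies has gap at least $k_0$, except with probability $Me^{-k_0/16}$. Further matches cannot reduce the gap, which proves (c).

W.o.p., any two players meet $\tO(1)$ times and have $\tO(1)$ common opponents in the first stage. Indeed, given the earlier circles, a circle creates a meeting or a new common opponent with probability $O(k/M)$. At least $\lambda$ circles do so with probability at most $(Ck^2/M)^\lambda$.

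\subsection{The first stage}

Let $\omega$ denote the first stage together with its results. For a player $i$, form $\omega^{(i)}$ by removing $i$ from every circle and reinserting $i$ at an independent uniform position, with fresh results for all new matches. Then $\omega^{(i)}$ has the distribution of $\omega$. Given $\omega$, the $k_0$ new opponents of $i$ at either one of the venues are independent and uniform on the other players.

Let $N_i$ be the set of the opponents of $i$ in $\omega$ or in $\omega^{(i)}$, so $|N_i|\le4k$. Only players in $N_i\cup\{i\}$ have any match changed. By the preceding bounds, applied to both $\omega$ and $\omega^{(i)}$, w.o.p.\ every $l\ne i$ has $\tO(1)$ changed matches and $\tO(1)$ unchanged matches against members of $N_i$.

Let $F=(F_l)_l$ be an array of functions of $\omega$. We say that $F$ has \emph{type} $(\tau_0,\tau_1,\tau_2)$ if w.o.p.\ $F_l=\tO(\tau_0)$ for all $l$ and, for every $i$, replacing $\omega$ by $\omega^{(i)}$ changes $F_l$ by $\tO(\tau_1)$ when $l\in N_i$, and by $\tO(\tau_2)$ when $l\notin N_i\cup\{i\}$.

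\begin{lemma}[Sums over the opponents]\label{Le:type}
If $F$ has type $(\tau_0,\tau_1,\tau_2)$ with $\tau_0\ge\tau_1\ge\tau_2\ge k\tau_0/M$, then $\av F$ changes by $\tO(\tau_2)$, and $\Ac^vF$ has type
\[
\bigl(\sqrt k\,\tau_0+k\tau_1,\ \ \tau_0+k\tau_2,\ \ \tau_1+k\tau_2\bigr).
\]
\end{lemma}

\begin{proof}
The first claim follows from $|N_i|\le4k$. Now $(\Ac^vF)_l$ is the sum of $F$ over the opponents of $l$ at the venue $v$, less $k_0\av F$. For $l\ne i$, the changed matches alter it by $\tO(\tau_0)$, and there are none unless $l\in N_i$. The unchanged matches against $N_i$ alter it by $\tO(\tau_1)$, and the other matches and the average alter it by $\tO(k\tau_2)$. This gives the last two entries.

For the first entry, evaluate $(\Ac^vF)_i$ at $\omega^{(i)}$. Replacing $F(\omega^{(i)})$ by $F(\omega)$, while keeping the new opponents, costs $\tO(k\tau_1)$. Given $\omega$, what remains is a sum of $k_0$ independent terms of size $\tO(\tau_0)$, with total mean $\tO(k\tau_0/M)$. It is w.o.p.\ $\tO(\sqrt k\tau_0)$. The bound transfers to $\omega$, which has the same distribution.
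\end{proof}

Call an array \emph{small} if it has type $(k^{-1/2},k^{-1},k^{-2})$, and define
\[
D^v(x)=\Ac^v\phi(x),\qquad \beta^v_l(x)=\Gamma(x)^{-1}\frac1M\sum_jp^v_{lj}\phi(x_j).
\]
By Lemma~\ref{Le:type}, $D^v(x^*)$ has type $(\sqrt k,1,k^{-1})$. If $x-x^*$ is small, so is $\phi(x)-\phi(x^*)$, and hence
\begin{equation}\label{Dtype}
D^v(x)-D^v(x^*)\quad\text{has type}\quad(1,k^{-1/2},k^{-1}).
\end{equation}
In that case $\Gamma(x)^{-1}$ and every $\beta^v_l(x)$ are within $\tO(k^{-1/2})$ of their values at $x^*$. Being functions of averages over all the players, they change by $\tO(k^{-2})$.

By Hoeffding's inequality, $\hat x-x^*$ is small. The forecast \eqref{forecast} can be written as
\[
\tilde x_l=\hat x_l-\frac1{2k}\sum_vD^v_l(\hat x)^\T\hat\beta^v_l,\qquad
\hat\beta_l^v=\Gamma(\hat x)^{-1}\frac1{k_0}\sum_jY^v_{lj}\phi(\hat x_j).
\]
The array $\hat\beta^v-\beta^v(x^*)$ is small. Its size is bounded by replacing $\hat x$ with $x^*$ and applying Hoeffding's inequality, and its changes are counted as in Lemma~\ref{Le:type}. The products $D^v_l(\hat x)^\T\hat\beta^v_l$ thus have type $(\sqrt k,1,k^{-1})$, so $\tilde x-x^*$ is small too.

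We can now verify the claim made after \eqref{colors}. By \eqref{Dtype} and Hoeffding's inequality at $x^*$, w.o.p.\ $|D^v_l(\tilde x)|\le Cd\lambda\sqrt k$. Each $\psi_r$ has a bounded coefficient vector in the basis $\phi$, so $\|\psi_r\|_\infty\le Cd$ and $\|\Ac^v\psi_r\|_\infty\le Cd\lambda\sqrt k$. Moreover, $\sum_j|\Pi_{ij}|\le\sqrt{M\Pi_{ii}}\le Cd$. Therefore $\|a_r\|_\infty^2\le Cd^3\lambda\sqrt k=O(\lambda^7\sqrt k)$, whereas $\sigma^2\ge c\lambda^8\sqrt k$.

\begin{lemma}[Error of the forecast]\label{Le:forecast}
The array $e_l=2k_0\hat x_l+\sum_{v,j}W^v_{lj}p^v_{lj}-2k\tilde x_l$ has type $(1,k^{-1/2},k^{-1/2})$.
\end{lemma}

\begin{proof}
Let $v'$ denote the venue other than $v$. Substituting \eqref{W},
\begin{align*}
e_l&=2m(x_l^*-\hat x_l)+\sum_v\Bigl[D^v_l(\hat x)^\T\hat\beta_l^v-D^v_l(\tilde x)^\T\beta_l^v(\tilde x)\Bigr]-\sum_v\phi(\tilde x_l)^\T\Gamma(\tilde x)^{-1}U^v_l(\tilde x),\\
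U^v_l(x)&=\frac1M\sum_jD^{v'}_j(x)\bigl[p^v_{lj}-\phi(x_j)^\T\beta^v_l(x)\bigr].
\end{align*}
The first term has the stated type because $m=\tO(\sqrt k)$. The bracket in the second equals
\[
\bigl[D^v_l(\hat x)-D^v_l(\tilde x)\bigr]^\T\hat\beta^v_l+D^v_l(\tilde x)^\T\bigl[\hat\beta^v_l-\beta^v_l(\tilde x)\bigr].
\]
Here the first product is covered by \eqref{Dtype}. The second multiplies an array of type $(\sqrt k,1,k^{-1})$ by a small one, so it also has the stated type.

The average $U^v_l(\tilde x)$ changes by $\tO(1/k)$, and it remains to show that its size is $\tO(1)$. Replacing $\tilde x$ by $x^*$ costs $\tO(1)$, by \eqref{Dtype}. The quantity $U^v_l(x^*)$ is a sum of $k_0$ terms, one per circle. Each has mean $\tO(1/M)$ and changes by $\tO(1/M)$ when two players exchange seats. A function of a uniform permutation that changes by at most one under every transposition is w.o.p.\ within $\lambda\sqrt M$ of its mean \citep{Maurey79}. Hence $U^v_l(x^*)=\tO(k/\sqrt M)$.
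\end{proof}

\subsection{The second stage}

We condition on a first stage that satisfies the bounds above. Let $B_0^v$ count the matches before the repairs.

\begin{lemma}[Rounding]\label{Le:round}
\leavevmode
\begin{itemize}
\item[(i)] W.o.p.\ the repairs are possible, $B^v_{ij}\le2$, and $(B^v-W^v)\phi(\tilde x)=\tO(k^{-1/4})$.
\item[(ii)] Let $g$ be a fixed matrix with $|g_{lj}|\le1$ and at most $n\le k$ nonzero rows. Then w.o.p.\ $\sum_{l,j}g_{lj}(B_0^v-W^v)_{lj}=\tO(\sqrt{nm})$.
\item[(iii)] With probability $1-O(1/\lambda)$ there are $\tO(\sqrt k)$ repairs.
\end{itemize}
\end{lemma}

\begin{proof}
The two venues are treated alike, so let $v=\h$. In each cell, the home and the away tickets have the same expected number, of order $n_0=Mm/(Rk^2)$. W.o.p.\ the number of tickets of either kind in every initial run of cells is within $\Delta=\lambda\sqrt{Mm}$ of its mean. Since $M\ge k^6$, we have $\Delta/n_0=O(1/k)$. Consequently, the two tickets of each match lie in the same or in consecutive cells, and all but $4\Delta$ positions of each cell are paired within that cell. A player is involved in at most $2m=o(n_0)$ matches, so the repairs are possible. They do not change the cells of the tickets of any match.

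(i) The opponent obtained with a ticket lies in the pot of the named player or in an adjacent one. In a row of $W$, three consecutive pots have total weight $O(m/k)<1$, so they meet at most two unit intervals, and $B^\h_{ij}\le2$.

By (C1) and $\tilde x-x^*=\tO(k^{-1/2})$, the forecasts of any $O(M/m)$ consecutive players span an interval of length $\tO(k^{-1/2})$. The sum of $\phi(\tilde x_j)$ over the players named by the home tickets of $i$ has mean $(W\phi(\tilde x))_i$. It has $m$ independent terms, each with a range $\tO(k^{-1/2})$, so w.o.p.\ it deviates by $\tO(\sqrt{m/k})=\tO(k^{-1/4})$.

Replacing a named player by the actual opponent costs $\tO(1)$ times the span of the three pots around the named player. These spans are independent over the tickets, and each is $\tO(k^{-1/2})$. Their sum has mean $O(m/k)$, because each pot has weight $O(m/k)$ and the spans add up to $O(1)$ over all the pots. W.o.p.\ the sum is therefore $\tO(k^{-1/4})$.

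(ii) Let $\bar g_l(\mathcal C)$ be the average of $g_{lj}$ over $j$, weighted by the expected number of away tickets of $j$ in the cell $\mathcal C$. W.o.p., for all $l$ and $\mathcal C$, the average over the owners of the actual away tickets in $\mathcal C$ differs from it by $O(\Delta/n_0)=O(1/k)$.

Consider the $nm$ home tickets of the nonzero rows. By the random ordering of the home list, w.o.p.\ at most $O(nm/k)+\lambda\sqrt{nm}$ of them are paired outside their cell. Given the home list, the partners of the others are samples without replacement from their cells. Since $nm/k\le\sqrt{nm}$, w.o.p.\ $\sum g_{lj}(B_0^\h)_{lj}$ is within $\tO(\sqrt{nm})$ of the sum of $\bar g_l(\mathcal C)$ over the $nm$ tickets, where $l$ is the owner and $\mathcal C$ the cell of a ticket.

This sum has independent terms, so w.o.p.\ it is within $\tO(\sqrt{nm})$ of its mean. Writing $P_l$ for the pot of $l$, and summing over the arguments that are sets, the mean is
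\[
\sum_q\sum_{l,j}g_{lj}\,\frac{W^{(q)}(l,P_j)\,W^{(q)}(P_l,j)}{W^{(q)}(P_l,P_j)}=\sum_{l,j}g_{lj}W_{lj},
\]
because each $W^{(q)}$ has rank one.

(iii) Two tickets of one player can be paired only if both name players in that player's pot or in an adjacent one. The expected number of such pairs of tickets is $O(Mm^2/k^2)$. When the counts in the cells are as above, each is paired with probability $O(1/n_0)$. The expected number of repairs on this event is thus $O(Rm)=\tO(\sqrt k)$, and Markov's inequality completes the proof.
\end{proof}

\subsection{The final table}

Condition (b) follows from Lemma~\ref{Le:round}(i) and the bound for the first stage. For the other two conditions, write
\[
s_l=2k\tilde x_l+e_l+\eta_l+\rho_l .
\]
Here $\rho_l=\sum_{v,j}(B^v-B_0^v)_{lj}p^v_{lj}$ is the effect of the repairs. The term $\eta_l$ is $\sum_{v,j}(B_0^v-W^v)_{lj}p^v_{lj}$ plus the deviation of the second-stage points of $l$ from their mean given the fixtures.

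By Lemma~\ref{Le:round}(iii), $\sum_l|\rho_l|=\tO(\sqrt k)$. Lemma~\ref{Le:round}(ii), with $n=1$ and with $n=k$, and Hoeffding's inequality for the results give, w.o.p.,
\[
\eta_l=\tO(k^{1/4}),\qquad \sum_lA^v_{il}\,\phi'(x_l^*)\,\eta_l=\tO(k^{3/4}).
\]
Together with Lemma~\ref{Le:forecast}, the first bound proves (a). The second remains true with $\Ac^v$ in place of $A^v$, because the term subtracted is its average over $i$. Lemmas~\ref{Le:type} and \ref{Le:forecast} give $\sum_l\Ac^v_{il}\phi'(x_l^*)e_l=\tO(\sqrt k)$.

Put $x'_l=\tilde x_l+(e_l+\eta_l)/(2k)$. We apply $K^v-(k/M)J$ to the three parts of
\[
\phi(x)=\phi(\tilde x)+\bigl[\phi(x')-\phi(\tilde x)\bigr]+\bigl[\phi(x)-\phi(x')\bigr].
\]
By \eqref{exact}, the first gives $(B^v-W^v)\phi(\tilde x)=\tO(k^{-1/4})$. The second has the entries
\[
\phi'(x_l^*)\,\frac{e_l+\eta_l}{2k}+\tO(k^{-5/4})=\tO(k^{-3/4}).
\]
The preceding bounds show that $\Ac^v$ maps it to $\tO(k^{-1/4})$. So does $B^v-(m/M)J$, whose rows have absolute sums at most $2m$. The third part has entries whose norms add up to $\tO(k^{-1/2})$, so by (b) it contributes $\tO(k^{-1/2})$. This proves (d). \qed

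\section{Proof of Proposition~\ref{Pr:order}(ii)}\label{App:bayes}

The season is now fixed, and all probabilities refer to the skills. Under the posterior, $\av\theta$ is independent of the differences of the skills, so we work with the posterior $\nu$ on the zero-sum hyperplane. Let $u=\theta-\theta^\circ$, with $\theta^\circ$ from \eqref{meanfield}.

\paragraph{Localization.}
Modify $G^\h$ outside $[-2T-2,2T+2]$ so that its derivative is bounded below by a positive constant and its first three derivatives are bounded. Let $H_1$ and $\nu_1$ be the resulting function and distribution. By (c), $H_1$ is $ck$-strongly convex on the hyperplane. Hence every $1$-Lipschitz function $F$ satisfies \citep[Sec.~5.4 and 5.7]{Bakry14}
\begin{equation}\label{conc}
\nu_1\bigl(|F-\E F|>t/\sqrt k\bigr)\le2e^{-ct^2}.
\end{equation}
Under $\nu_1$ we have $\E\nabla H_1=0$, and each $\theta_i-\theta_j$ has variance $O(1/k)$. Taylor's formula gives $\|\nabla H_1(\E\theta)\|_\infty=O(1)$. By \eqref{residual} and \eqref{linear}, $\mu=\E u=\tO(1/k)$. So w.o.p.\ $\|u\|_\infty=\tO(k^{-1/2})$ under $\nu_1$.

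Let $Q_r=\{\|u\|_\infty\le r\}$. The measures $\nu$ and $\nu_1$ are proportional on $Q_1$, so $\log\nu(Q_1)-\log\nu(Q_{1/2})$ is negligible. Since $\nu$ is log-concave, $\log\nu(Q_r)$ is concave in $r$ \citep{Prekopa73}. Thus $\log\nu(Q_M)-\log\nu(Q_{1/2})$ is negligible too. So is $1-\nu(Q_M)$, because $H$ is $\gamma$-strongly convex with its minimizer in $Q_1$. The total variation distance between $\nu$ and $\nu_1$ is therefore negligible, and we use $\nu_1$ from now on. By \eqref{conc}, the bounds below hold w.o.p.\ and also in every fixed moment.

\paragraph{Posterior moments.}
Let $w_{lj}=\sum_vK^v_{lj}(G^v)'(\theta_l^\circ-\theta_j^\circ)$, and define $w'_{lj}$ in the same way with second derivatives. By \eqref{residual},
\begin{equation}\label{expand}
\partial_lH_1(\theta)=\bigl[(\Lambda_w+\gamma)u\bigr]_l+\tfrac12\sum_jw'_{lj}(u_l-u_j)^2+\tO(k^{-1/4}).
\end{equation}
By (b), the function $\sum_jw_{lj}u_j$ is $\tO(\sqrt k)$-Lipschitz. Its mean is $\tO(1)$, so it is $\tO(1)$. With \eqref{balance.theta}, this gives $\partial_lH_1=2k\Psi'(\theta_l^\circ)u_l+\tO(1)$. Integration by parts on the hyperplane gives $\E[u_j\partial_lH_1]=\mathbf 1_{\{j=l\}}-1/M$, and hence
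\begin{equation}\label{cov}
\E[u_ju_l]=\frac{\mathbf 1_{\{j=l\}}}{2k\Psi'(\theta_l^\circ)}+\tO(k^{-3/2}).
\end{equation}

Take expectations in \eqref{expand}, and use \eqref{cov} and \eqref{balance.theta}. We obtain $(\Lambda_w+\gamma)\mu=\chi(\theta^\circ)+\tO(k^{-1/4})$, with the regular function
\[
\chi(t)=-\tfrac12\Bigl\langle G''(t-\theta^\circ)\Bigl(\frac1{\Psi'(t)}+\frac1{\Psi'(\theta^\circ)}\Bigr)\Bigr\rangle .
\]
The left side has zero sum, so $\av{\chi(\theta^\circ)}=\tO(k^{-1/4})$. Let $\zeta$ be the zero-sum solution of
\[
2\Psi'(\theta_l^\circ)\zeta_l-2\av{G'(\theta_l^\circ-\theta^\circ)\zeta}=\chi(\theta_l^\circ)-\av{\chi(\theta^\circ)} .
\]
The operator on the left is $\gamma/k$ plus a Laplacian of the complete graph with weights of order $1/M$. The proof of \eqref{linear} therefore gives $\zeta=\tO(1)$. Solving the equation for its first term shows that $\zeta_l=\zeta(\theta_l^\circ)$, where $\zeta(\cdot)$ is $\tO(1)$ times a regular function. By \eqref{balance.theta}, $(\Lambda_w+\gamma)(\mu-\zeta/k)=\tO(k^{-1/4})$, and so $\mu=\zeta/k+\tO(k^{-5/4})$.

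For $t\in[-T,T]$ and $f=G^v(t-\cdot)$, we conclude that
\begin{equation}\label{Ef}
\E f(\theta_l)=\Bigl[f+\frac1k\Bigl(f'\zeta+\frac{f''}{4\Psi'}\Bigr)\Bigr](\theta_l^\circ)+\tO(k^{-5/4}).
\end{equation}
Define
\[
Z_i(t)=\sum_v\sum_lK^v_{il}G^v(t-\theta_l)+\gamma t-2k\Psi(t),
\]
so that $\partial_iH_1=2k\Psi(\theta_i)+Z_i(\theta_i)-s_i$. By \eqref{Ef} and \eqref{balance.theta},
\begin{equation}\label{EZ}
\E Z_i(t)-\E Z_j(t)=\tO(k^{-1/4}).
\end{equation}
Expanding in $u$ as above, \eqref{balance.theta} and \eqref{conc} also show that $Z_i(t)$ and $Z_i'(t)$ are $\tO(1)$. The bound on $\|u\|_\infty$ and \eqref{balance.theta} give $Z_i''=\tO(\sqrt k)$ near $t$.

\paragraph{Comparing two players.}
Let $s_i>s_j$, so that $\theta_i^\circ>\theta_j^\circ$. If this difference exceeds twice our bound on $\|u\|_\infty$, then $\theta_i>\theta_j$ w.o.p. Otherwise put $t=\theta_i^\circ$, $z=\theta_i-\theta_j$ and $\bar\theta=(\theta_i+\theta_j)/2$. There is $r=\tO(k^{-1/2})$, with $r\ge\lambda/\sqrt k$, such that w.o.p.\ $|z|\le r$ and $|\bar\theta-t|\le r$.

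Condition on the other skills, which determine $\bar\theta$, and let $Z$ be the value of $Z_i(t)-Z_j(t)$ at $z=0$. The players $i$ and $j$ meet $\tO(1)$ times, so $Z=\tO(1)$, and $\E Z=\tO(k^{-1/4})$ by \eqref{EZ}. Outside a negligible set of values of the other skills, and uniformly in $|z|\le r$,
\[
\frac{dH_1}{dz}=k\bigl[\Psi(\bar\theta+z/2)-\Psi(\bar\theta-z/2)\bigr]-\frac{s_i-s_j-Z}2+\tO(k^{-1/2}).
\]
The first term is odd in $z$. On $[-r,r]$ the conditional density of $z$ is therefore proportional to
\[
\exp\bigl\{-V(z)+\tfrac12(s_i-s_j-Z)z+\tO(1/k)\bigr\},
\]
where $V$ is even and $V(z)=\frac12k\Psi'(t)z^2+\tO(k^{-1/2})$.

Under the density proportional to $e^{-V(z)+yz/2}$ on $[-r,r]$, the mean of $\operatorname{sign}z$ increases with $y$. For $y=\tO(1)$ it equals $y/\sqrt{2\pi k\Psi'(t)}+\tO(1/k)$. We use $s_i-s_j-Z\ge\delta-Z$ and average over the other skills, which gives
\[
\nu(\theta_i>\theta_j)-\nu(\theta_i<\theta_j)\ge\frac{\delta-\tO(k^{-1/4})}{\sqrt{2\pi k\Psi'(t)}}-\tO(1/k).
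\]
The right side is positive for large $M$, uniformly over the pairs. \qed

\end{document}
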